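\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Degenerate Margins and the Limits of Kernel Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed kernel Perceptrons find a separator, or a certificate of near-infeasibility, using a number of Gram matrix-vector products inversely proportional to the margin. When one part of the data can be separated and another cannot, the margin is zero. The standard substitute is the smaller of the margins of the two parts, $\rho=\min\{\rho_B,\rho_N\}$.

We show that the rate $1/\rho$ does not extend to these problems. Finding a function that is positive on the separable part and nearly nonnegative on the rest takes $\Omega(\rho^{-10/9})$ products, even for a randomized algorithm that is told which part is which. Given this information, which is free for every strictly positive definite kernel, a new deterministic algorithm matches the bound up to logarithms. In terms of both margins, it makes $\tilde O(\rho_N^{-2/3}+\rho_B^{-2/3}\rho_N^{-4/9})$ products. For data in the unit ball, we prove the same lower bound for deterministic algorithms that only have to return an $\epsilon$-certificate. Earlier lower bounds for separation by matrix-vector products have exponent $2/3$.
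\end{abstract}

\section{Introduction}

Consider points $x_1,\dots,x_n$ with labels $y_i\in\{\pm1\}$, and a kernel $K$ with Reproducing Kernel Hilbert Space $\F_K$. Write $a_i:=y_iK(x_i,\cdot)/\sqrt{K(x_i,x_i)}$. The primal problem asks for a nonzero $f$ in the span of the $a_i$ such that
\begin{equation}\label{primal}
\ip{a_i}{f}\ge0\quad\text{for all } i,
\end{equation}
and the dual problem asks for a probability vector $p\in\Delta_n$ such that
\begin{equation}\label{dual}
\textstyle\sum_i p_ia_i=0 .
\end{equation}
\citet{RP14} gave smoothed Perceptron and Von-Neumann algorithms for these problems. Each iteration makes a constant number of products with the Gram matrix $G_{ik}=\ip{a_i}{a_k}$. In terms of the margin $\rho_K:=\sup_{\|f\|=1}\min_i\ip{a_i}{f}$, they find a separator in $O(\sqrt{\log n}/\rho_K)$ iterations if $\rho_K>0$, and otherwise solve (\ref{dual}) to accuracy $\epsilon$ in $O(\sqrt n\min\{1/\epsilon,1/|\rho_K|\}\log(1/\epsilon))$ iterations. They conjectured two improvements. One is that $\sqrt n$ can be lowered to $\sqrt{\log n}$. The other, in a footnote, is that the margin of an infeasible problem, which vanishes in infinite dimensions, can be made nonzero by measuring it relative to the convex hull of the $a_i$.

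Restricting $f$ to the span of the data achieves the latter when the origin is in the relative interior of the hull \citep{RP16}. The margin remains zero when the origin is on the relative boundary, a case that we call \emph{degenerate}. For the Gaussian kernel, or any strictly positive definite one, this is the usual way to be infeasible. Indeed, (\ref{dual}) then has a solution only if some location carries both labels, and the problem is degenerate unless every location does.

A degenerate problem splits into an inseparable part $B$ and a separable part $N$, with positive margins $\rho_B$ and $\rho_N$ defined in Sec.2. It is natural to hope for a rate of $\mathrm{polylog}(n/\epsilon)/\rho$ with $\rho=\min\{\rho_B,\rho_N\}$. We prove that no algorithm has this rate. The quantity that governs the problem is
\begin{equation}\label{Tstar}
T_*:=\rho_B^{-2/3}\rho_N^{-4/9},\qquad\text{which equals }\rho^{-10/9}\text{ when }\rho_B=\rho_N=\rho .
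\end{equation}
For small $\rho_N\ge\rho_B^3$, the primal problem needs $\Omega(T_*)$ products, even with randomization and with $(B,N)$ given (Theorem~\ref{thm:primal}). So does the dual problem, for deterministic algorithms on data in the unit ball (Theorem~\ref{thm:dual}). Conversely, $\tilde O(\rho_N^{-2/3}+T_*)$ products solve the primal problem when $(B,N)$ is given (Theorem~\ref{thm:upper}), so the exponent $10/9$ is exact in that setting. Throughout, $\tilde O$ hides powers of $\log(2n/(\epsilon\rho_B\rho_N))$.

\subsection{Related Work}

The partition $(B,N)$ goes back to \citet{GT56}, and its two margins are due to \citet{CCP09}. In statistics the degenerate case is called quasi-complete separation \citep{AA84}, and the same partition describes the behavior of gradient descent on the logistic loss \citep{JT19}. \citet{PRS16} showed that the Von-Neumann algorithm with away steps solves (\ref{dual}) in $O((\rho_B\rho_N)^{-2}\log(1/\epsilon))$ iterations. We know of no earlier lower bound in which the two margins interact.

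The closest work concerns strictly separable data, accessed by products with the data matrix and its transpose. \citet{KS24} proved a deterministic lower bound of $\tilde\Omega(\rho_K^{-2/3})$, and \citet{KOS26} matched it, improving on the smoothed Perceptron. \citet{WF26} obtained the same exponent for randomized algorithms that solve the associated matrix game. Solving our two parts one after the other would suggest the exponent $2/3$, and nesting one such method in another would suggest $4/3$. Neither is the answer.

Several of our tools are borrowed. The primal lower bound uses the fact that the unexplored part of a random matrix remains random, as in \citet{BHSW20} and \citet{WF26}. The dual lower bound extends the telescoping construction of \citet{KS24}. Slowing each link of one chain by a second chain is familiar from decentralized and affinely constrained optimization \citep{SBBLM17,SCKR22}, where two spectral complexities simply multiply. Here the chains share a budget on the norm of each data point, which changes the exponents. Our algorithm uses totally corrective updates \citep{KW99}, the second-order weights of \citet{CMS07}, and the idea of keeping a subspace from one solve to the next \citep{P06,KOS26}.

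\subsection{Paper Outline}

Sec.2 defines the margins and the model of computation. Sec.3 proves the primal lower bound by hiding a line in a random subspace, with one random matrix calculation left to the Appendix. Sec.4 proves the dual lower bound. Sec.5 gives the matching algorithm, and Sec.6 discusses what remains open.

\section{Degenerate Feasibility Problems}

\subsection{Two Margins}

A data set consists of vectors $a_1,\dots,a_n$ of norm at most one in a Hilbert space. It is \emph{normalized} if all norms equal one. We write $A\alpha:=\sum_i\alpha_ia_i$, and $P_V$ for the orthogonal projection onto a subspace $V$.

Let $B$ be the set of indices that receive positive weight in some solution of (\ref{dual}), let $N$ be its complement, and let $L:=\mathrm{span}\{a_i:i\in B\}$. We say that the data \emph{has margins} $(\rho_B,\rho_N)\in(0,1]^2$ if
\begin{align}
\max_{i\in B}\ip{a_i}{f}&\ge\rho_B\|f\|&&\text{for all } f\in L,\label{rhoB}\\
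\min_{i\in N}\ip{a_i}{f^*}&\ge\rho_N&&\text{for some unit vector } f^*\in L^\perp .\label{rhoN}
\end{align}
A condition is dropped if its index set is empty. Condition (\ref{rhoB}) says that the hull of the points in $B$ contains the ball of radius $\rho_B$ in $L$. The best constants are positive \citep{CCP09}. They reduce to the negative margin within the span when $N$ is empty, and to the usual margin when $B$ is empty. Conversely, any partition that satisfies (\ref{rhoB}) and (\ref{rhoN}) is the partition $(B,N)$. The first condition gives a solution of (\ref{dual}) with support $B$, and the second shows that no solution puts weight on $N$.

Every solution of (\ref{primal}) vanishes on $B$, so the most one can ask is that it be positive on $N$. For $0<\epsilon\le1$, we call $f$ an \emph{$\epsilon$-separator} if
\[
\ip{a_i}{f}\ge1\ \text{ for } i\in N\qquad\text{and}\qquad\ip{a_i}{f}\ge-\epsilon\ \text{ for } i\in B .
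\]
Applying (\ref{rhoB}) to $-P_Lf$ shows that every $\epsilon$-separator satisfies
\begin{equation}\label{near}
\|P_Lf\|\le\epsilon/\rho_B .
\end{equation}
An \emph{$\epsilon$-certificate} is a vector $p\in\Delta_n$ with $\|Ap\|\le\epsilon$.

\paragraph{Remark.} For a strictly positive definite kernel, the functions $K(x,\cdot)$ at distinct locations are linearly independent. Hence $B$ consists of the points whose location occurs with both labels, and the partition is visible without evaluating the kernel.

\subsection{Gram Products}

An algorithm receives $n,\rho_B,\rho_N,\epsilon$, and may adaptively request products $G\alpha$ for any $\alpha\in\R^n$. All other computation is free. It returns a certificate $p$, or the coefficients of a separator $A\alpha$. It must succeed on every data set with the stated margins, with probability at least $2/3$ if it is randomized.

Both of our hard instances are described by two integers, which the following lemma chooses.

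\begin{lemma}\label{lem:sizes}
Fix $c\in(0,1]$. If $\rho_N$ is sufficiently small and $\rho_B^3\le\rho_N$, there are integers $j\ge2$ and $\kappa\ge4$ such that $m:=j\kappa$ satisfies
\[
cj^{-3/2}>\rho_N,\qquad cjm^{-3/2}\ge\rho_B,\qquad m=\Theta(T_*).
\]
\end{lemma}
\begin{proof}
Take $j=\lfloor(c/8)^2\rho_N^{-2/3}\rfloor$ and $\kappa=\lfloor(c/(\rho_B\sqrt j))^{2/3}\rfloor$. Since $\rho_B\sqrt j\le c/8$, we have $\kappa\ge4$. The two inequalities follow by substitution, and $m=\Theta((j/\rho_B)^{2/3})=\Theta(T_*)$.
\end{proof}

\paragraph{Remark.} The last expression explains (\ref{Tstar}). Separating $N$ takes about $j=\rho_N^{-2/3}$ steps, and each step must be projected onto $L^\perp$. It will turn out that $j$ successive projections cost about $(j/\rho_B)^{2/3}$ products in total.

\section{A Lower Bound for Separators}

\subsection{Hiding a Line}

Let $H$ be a uniformly random $m$-dimensional subspace of $\R^{2m}$, and let $F$ be a fixed subspace of dimension $m+1$. Almost surely $H\cap F$ is a line. Let $\bar v$ be a unit vector on it. The first lemma says that projections onto $H$ reveal this line slowly.

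\begin{lemma}\label{lem:line}
If a randomized algorithm applies $P_H$ to $t$ adaptively chosen vectors and returns a unit vector $q$, then $\E\ip{q}{\bar v}^2\le16(t+1)/m$.
\end{lemma}
\begin{proof}
We may assume $t\le m/2$, fix the algorithm's randomness, and count its output as one more query. Let $V_k$ be the span of the first $k$ queries and their answers. Since $P_H$ is known on $V_k$, we may take the next query $q_{k+1}$ to be a unit vector orthogonal to $V_k$, with the output lying in $V_{t+1}$.

By induction on $k$, the following hold almost surely. The space $V_k$ has dimension $2k$, and the vectors $h_l:=P_Hq_l/\|P_Hq_l\|$, $l\le k$, form an orthonormal basis of $H\cap V_k$. Moreover, given the first $k$ answers, $H_k:=H\cap V_k^\perp$ is a uniformly random $(m-k)$-dimensional subspace of $V_k^\perp$. The last property holds because an orthogonal map that fixes $V_k$ pointwise preserves both the law of $H$ and the answers.

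Condition on the first $k$ answers. They determine the subspace
\[
F_k:=\big(F+(H\cap V_k)\big)\cap V_k^\perp .
\]
The vector $v_k:=P_{V_k^\perp}\bar v$ lies in $H_k\cap F_k$, since $\bar v-v_k\in H\cap V_k$. It also spans this intersection. Indeed, if $h=g+h'$ with $h\in H_k$, $g\in F$ and $h'\in H\cap V_k$, then $g\in H\cap F$ and $h=P_{V_k^\perp}g$.

Now $H_k\cap F_k$ has dimension $\max\{0,\dim F_k-(m-k)\}$ almost surely. So either $v_k=0$ almost surely, or $\dim F_k=m-k+1$ and, by rotation invariance, the line through $v_k$ is uniform in $F_k$. As $\|v_k\|\le1$, in both cases
\[
\E\ip{q_{k+1}}{\bar v}^2=\E\ip{q_{k+1}}{v_k}^2\le\frac1{m-k+1}.
\]
The variable $\|P_Hq_{k+1}\|^2$ has a Beta law with mean $1/2$ and variance $1/(4(m-k+1))$. By Chebyshev's inequality, it is below $1/4$ with probability at most $4/(m-k+1)$. Since $\ip{h_{k+1}}{\bar v}=\ip{q_{k+1}}{\bar v}/\|P_Hq_{k+1}\|$ has absolute value at most one,
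\[
\E\ip{h_{k+1}}{\bar v}^2\le\frac{8}{m-k+1}\le\frac{16}m .
\]
Finally, $\ip{q}{\bar v}^2\le\|P_{V_{t+1}}\bar v\|^2=\sum_{l\le t+1}\ip{h_l}{\bar v}^2$.
\end{proof}

\subsection{The Data Set}

We work in $\R^{2m}\oplus\R^{j+1}$, with orthonormal bases $e_0,\dots,e_{2m-1}$ and $e'_0,\dots,e'_j$. Let $Q$ be a uniformly random $2m\times m$ matrix with orthonormal columns, and let $H$ be the orthogonal complement of its range. The set $B$ consists of the following $2m$ unit vectors, each taken with both signs:
\[
\text{the columns of }Q,\qquad e_k\quad(j<k<m),\qquad\frac{e_k-e'_k/\sqrt\kappa}{\sqrt{1+1/\kappa}}\quad(0\le k\le j).
\]
The set $N$ consists of the $2j$ unit vectors
\[
\frac{se'_0\pm e'_k}{\sqrt{1+s^2}}\quad(1\le k\le j),\qquad s:=\frac1{8Cj},
\]
where $C\ge1$ is an absolute constant fixed in the Appendix. Let $F:=\{w\in\R^{2m}:w_1=\dots=w_{m-1}=0\}$.

The first two families in $B$ force the first block of a separator to lie in $H$ and to vanish on the coordinates $j<k<m$. The third family copies the coordinates $0,\dots,j$ into the second block, magnified by $\sqrt\kappa$. The points of $N$ then force the coordinates $1,\dots,j$ to be small. The magnification raises $\rho_N$ by a factor of $\sqrt\kappa$, and the next lemma shows that $\rho_B$ is still of order $jm^{-3/2}$ or more.

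\begin{lemma}\label{lem:geometry}
There is an absolute constant $c>0$ such that, with probability at least $0.9$, both of the following hold.
\begin{enumerate}
\item The data set has partition $(B,N)$ and margins $(cjm^{-3/2},cj^{-3/2})$.
\item If $\ip{a_i}{f}\ge1$ for all $i\in N$ and $\|P_Lf\|\le1/2$, then the first block of $f$ is nonzero, and its direction $q$ satisfies $\ip{q}{\bar v}^2\ge15/16$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Together, the two lemmas give the lower bound.

\begin{theorem}\label{thm:primal}
Let $\rho_N$ be sufficiently small, $\rho_B^3\le\rho_N$ and $\epsilon\le\rho_B/2$. For some $n=\Theta(T_*)$, every randomized algorithm that finds an $\epsilon$-separator of $n$ normalized points with margins $(\rho_B,\rho_N)$ needs $\Omega(T_*)$ Gram products, even if it is given the partition.
\end{theorem}
\begin{proof}
Choose $j,\kappa$ by Lemma~\ref{lem:sizes}, and run an algorithm that makes at most $T$ products on the data above. The index sets $B$ and $N$ are fixed, so they carry no information. A Gram product can be computed from one product with $Q$ and one with $Q^\top$. Computing the output function takes one more product with $Q$.

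Each of these can be simulated with one application of $P_H$. Given $H$, the matrix $Q$ is a uniformly random isometry from $\R^m$ onto $H^\perp$, and we sample it on demand. Suppose that it has been fixed on a subspace $W$. To evaluate $Q$ at a unit vector orthogonal to $W$, project a fresh Gaussian vector onto $H^\perp$, remove its component in $QW$, and normalize. To evaluate $Q^\top w$, project $w$ onto $H^\perp$. If the result has a component orthogonal to $QW$, declare the direction of that component to be the image of a uniformly random unit vector in $W^\perp$.

With probability at least $0.9\cdot\frac23=0.6$, the conclusions of Lemma~\ref{lem:geometry} hold and the algorithm succeeds. By (\ref{near}), we then obtain a unit vector $q$ with $\ip{q}{\bar v}^2\ge15/16$. Lemma~\ref{lem:line} gives $16(2T+2)/m\ge0.6\cdot\frac{15}{16}>\frac12$, so $T\ge m/64-1$.
\end{proof}

\paragraph{Remark.} The theorem also holds for strictly positive definite kernels, if $\epsilon\le\rho_B/4$ and the output must satisfy the mild bound $\|f\|\le1/\epsilon$. Replace each $a_i$, $i\in N$, by $\sqrt{1-\epsilon^2/4}\,a_i+(\epsilon/2)e''_i$, where the $e''_i$ are new orthonormal vectors. The margins change by at most a constant factor, and one old Gram product simulates a new one. Counting each pair $\pm a_i$ in $B$ as one location with two labels, the locations are now linearly independent, so their Gram matrix is that of a strictly positive definite kernel. Deleting the new coordinates of $f$ and doubling gives a $2\epsilon$-separator of the old data.

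\section{A Lower Bound for Certificates}

The data of Sec.3 has an obvious certificate, namely any pair of opposite points. We now build a data set in which every solution of (\ref{dual}) uses one particular point, hidden among many points of $N$.

\subsection{A Chain of Chains}

Let $e,u_0,\dots,u_m$ be orthonormal, where $m=j\kappa$. Put $\omega_t=1$ if $t\equiv0$ or $-1\pmod\kappa$, and $\omega_t=\kappa^{-1/2}$ otherwise. Define
\[
w^*:=\sum_{t=0}^m\omega_tu_t,\qquad d_t:=\frac{u_{t-1}}{\omega_{t-1}}-\frac{u_t}{\omega_t}\quad(1\le t\le m).
\]
Then $\ip{d_t}{w^*}=0$, $\|w^*\|^2\le3j+1\le4j$, and $\sum_td_t=u_0-u_m$. Call $t\in\{1,\dots,m\}$ \emph{outer} if $\kappa$ divides $t$, and \emph{inner} otherwise.

Set $\tau:=1/(6\kappa^{3/2})$ and $n':=16j(m+1)$. The data consists of the points $\tau e\pm b_i$ for $i\le4m$, and $z_i$ for $i\le n'$, where
\[
b_i:=\frac1{2\sqrt{\kappa m}}\sum_{t\text{ inner}}\phi_t(i)\,d_t,\qquad
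z_i:=-e+\frac1j\Big(u_0-\sum_{t\text{ outer}}r_t(i)\,d_t-r(i)\,u_m\Big).
\]
We will divide all points by $3$ at the end.

The vectors $\phi_t$, $r_t$ and $r$ are chosen while running a deterministic algorithm that makes $m$ queries. For a query $\alpha$, let $\alpha^b_i$ be its weight on $\tau e+b_i$ minus its weight on $\tau e-b_i$, and let $\alpha^z_i$ be its weight on $z_i$. We keep a set $S$ of \emph{survivors}, initially $\{1,\dots,n'\}$. On receiving the $t$-th query $\alpha_t$, we act as follows.
\begin{itemize}
\item If $t$ is inner, let $\phi_t$ be a vertex of the polytope of vectors in $[-1,1]^{4m}$ that are orthogonal to $\alpha^b_1,\dots,\alpha^b_t$ and to all earlier $\phi$'s. There are at most $2m$ equations, so at least $2m$ entries are $\pm1$, and $\|\phi_t\|^2\ge2m$.
\item If $t$ is outer, let $r_t$ be a vertex of the polytope of vectors that vanish outside $S$, have entries in $[-j,1]$, sum to zero, and are orthogonal to $\alpha^z_1,\dots,\alpha^z_t$. Replace $S$ by $\{i:r_t(i)=1\}$.
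\end{itemize}
At an outer step, at most $m+1$ entries of $r_t$ on $S$ are strictly between $-j$ and $1$, and at most $|S|/j$ equal $-j$. So the final number of survivors is at least $(1-1/j)^jn'-j(m+1)\ge5(m+1)$.

When the algorithm returns $p$, let $\Pi$ be the projection onto the span of $\alpha_1^z,\dots,\alpha_m^z,p^z$. Its trace is at most $m+1$, so some survivor $i^*$ has $\Pi_{i^*i^*}\le1/5$. Let $r$ be column $i^*$ of $I-\Pi$, scaled so that $r(i^*)=1$. Then $r$ is orthogonal to $\alpha_1^z,\dots,\alpha_m^z,p^z$, and
\begin{equation}\label{rsmall}
\sum_{i\ne i^*}r(i)^2=\frac{\Pi_{i^*i^*}}{1-\Pi_{i^*i^*}}\le\frac14 .
\end{equation}

We first check that this procedure can be carried out.

\begin{lemma}\label{lem:consistent}
The answer $G\alpha_t$ is determined by the choices made up to step $t$. All points have norm at most $3$.
\end{lemma}
\begin{proof}
By orthogonality, $A\alpha_t$ is a combination of $e,u_0,d_1,\dots,d_{t-1}$ with coefficients that are already determined. It is therefore orthogonal to $d_{t+1},\dots,d_m$ and $u_m$, so its inner products with the data do not involve later choices.

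The sum defining $b_i$ has at most $m$ nonzero coordinates, each at most $2\sqrt\kappa$ in absolute value, so $\|b_i\|\le1$. For fixed $i$, the sequence $r_t(i)$ consists of ones, then at most one other value in $[-j,1]$, then zeros. The outer $d_t$ are orthogonal with norm $\sqrt2$, so $\|\sum_tr_t(i)d_t\|^2\le2(j+j^2)\le3j^2$. Hence $\|z_i\|^2\le1+(1+\sqrt3)^2\le9$.
\end{proof}

Next we compute the margins.

\begin{lemma}\label{lem:dualmargins}
The set $B$ consists of the points $\tau e\pm b_i$ and $z_{i^*}$. Conditions (\ref{rhoB}) and (\ref{rhoN}) hold with constants $jm^{-3/2}/38$ and $j^{-3/2}/4$.
\end{lemma}
\begin{proof}
Let $L_0$ be the span of the inner $d_t$. Since $i^*$ survives every step,
\[
z_{i^*}=-e+\frac1j\sum_{t\text{ inner}}d_t .
\]
So all the listed points lie in $L_0\oplus\R e$, which is orthogonal to $w^*$. For $i\ne i^*$, (\ref{rsmall}) gives $\ip{z_i}{w^*}=(1-r(i))/j\ge1/(2j)$. This proves (\ref{rhoN}).

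For (\ref{rhoB}), take $f=w+\theta e$ with $w\in L_0$, and put
\[
E^2:=\sum_{t\text{ inner}}\ip{d_t}{w}^2,\qquad\mu:=\max_i|\ip{b_i}{w}| .
\]
The $\phi_t$ are orthogonal with $\|\phi_t\|^2\ge2m$, so averaging $\ip{b_i}{w}^2$ over $i$ gives $E^2\le8\kappa m\mu^2$.

Write $w=\sum_{t<m}\omega_t\xi_tu_t$, so that $\ip{d_t}{w}=\xi_{t-1}-\xi_t$ for inner $t$. On each block $l\kappa\le t<(l+1)\kappa$ we have $\sum\omega_t^2\le3$, and $\sum\omega_t^2\xi_t=0$ because $w\in L_0$. Hence on that block
\[
\sum\omega_t^2\xi_t^2\le\sum\omega_t^2(\xi_t-\xi_{l\kappa})^2\le3\kappa\sum_{l\kappa<t<(l+1)\kappa}(\xi_{t-1}-\xi_t)^2 .
\]
Summing over blocks, $\|w\|\le\sqrt{3\kappa}\,E\le5\kappa\sqrt m\,\mu$.

Let $h$ be the largest inner product of $f$ with a listed point. Then
\[
h\ge\mu+\tau\theta\qquad\text{and}\qquad h\ge\ip{z_{i^*}}{f}\ge-\theta-\frac{\sqrt m\,E}{j}\ge-\theta-\frac\mu{2\tau}.
\]
Adding $\tau$ times the second inequality to the first gives $(1+\tau)h\ge\mu/2$. Thus $\mu\le4h$, and then $|\theta|\le3h/\tau$. We conclude that $\|f\|\le(20\kappa\sqrt m+18\kappa^{3/2})h\le38m^{3/2}h/j$.
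\end{proof}

It remains to see that the algorithm has failed.

\begin{theorem}\label{thm:dual}
Let $\rho_N$ be sufficiently small, $\rho_B^3\le\rho_N$ and $\epsilon\le\rho_B\rho_N^{2/3}$. For some $n=O(T_*^2)$, every deterministic algorithm that finds an $\epsilon$-certificate for $n$ inseparable points in the unit ball with margins $(\rho_B,\rho_N)$ needs $\Omega(T_*)$ Gram products.
\end{theorem}
\begin{proof}
Choose $j,\kappa$ by Lemma~\ref{lem:sizes} with $c=1/144$, and run the construction. Let $\sigma$ be the total weight of the output $p\in\Delta_n$ on the points $z_i$. Since $r$ is orthogonal to $p^z$,
\[
\ip{Ap}{e}=\tau(1-\sigma)-\sigma,\qquad\ip{Ap}{w^*}=\sigma/j .
\]
If $\sigma\le\tau/4$, the first identity gives $\|Ap\|\ge\tau/2$. Otherwise the second gives $\|Ap\|\ge\tau/(8j^{3/2})$. In both cases $\|Ap\|\ge m^{-3/2}/48$.

Now divide the points by $3$, scaling the answers accordingly throughout. By Lemmas~\ref{lem:consistent} and~\ref{lem:dualmargins}, the data lies in the unit ball and has margins $(\rho_B,\rho_N)$. After $m$ products, the output has $\|Ap\|\ge cm^{-3/2}\ge\rho_B/j>\rho_B\rho_N^{2/3}\ge\epsilon$.
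\end{proof}

\paragraph{Remark.} At $\epsilon=\rho_B\rho_N^{2/3}$ we have $T_*=\epsilon^{-2/3}$. Up to logarithms, this is the rate that \citet{KOS26} attain for matrix games with no margin assumption.

\section{Projected Kernel Perceptron}

From now on the partition is given. Call a function $A\alpha$ \emph{known} if we hold both $\alpha$ and $G\alpha$. One product makes $A\alpha$ known. Linear combinations of known functions are known, and their inner products with each other and with the $a_i$ are free.

Two elementary facts will each be used twice.

\begin{lemma}\label{lem:facts}
(a) If $|v|\le1$, then $e^{-v/2-v^2/4}\le1-v/2$.
(b) If $u_1,\dots,u_k$ are orthonormal and $c_t:=\ip{u_t}{f}>0$ for all $t$, then $\sum_t1/c_t\ge k^{3/2}/\|f\|$.
\end{lemma}
\begin{proof}
Part (a) is the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. For (b), Cauchy--Schwarz gives both $\sum1/c_t\ge k^2/\sum c_t$ and $\sum c_t\le\sqrt k\|f\|$.
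\end{proof}

\subsection{Many Projections at a Discount}

The subroutine Flatten subtracts an element of $L$ from a known function so as to make it small on $B$. It will be called at most $\Lambda$ times. All calls share a subspace $V\subseteq L$ of known functions, initially $\{0\}$, and weights $\pi_i$ for $i\in B$, initially $1$.

\begin{algorithm}[ht]
\caption{Flatten$(f)$}
\begin{algorithmic}
\STATE $Z_0:=\sum_{i\in B}\pi_i$
\LOOP
\STATE Let $f'$ minimize $Z(h):=\sum_{i\in B}\pi_i\cosh\ip{a_i}{h}$ over $h\in f+V$
\IF{$Z(f')\le e^{1/\Lambda}Z_0$}
\STATE Set $\pi_i:=\pi_i\cosh\ip{a_i}{f'}$ for $i\in B$, and return $f'$
\ELSE
\STATE $r:=\nabla\log Z(f')$ \quad(one Gram product)
\STATE $u:=r/\|r\|$, \ $V:=V+\R u$, \ $\pi_i:=\pi_i\,e^{-\ip{a_i}{u}^2/4}$ for $i\in B$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The minimizer exists because $Z$ is coercive along $L$. The gradient $r$ lies in $L$ and is orthogonal to $V$, so the directions $u$ from all calls are orthonormal. We first bound the cost of one call.

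\begin{lemma}\label{lem:one}
Flatten$(f)$ makes at most $1+(2D\log(2+\Lambda D))^{2/3}$ products, where $D:=\|P_Lf\|$.
\end{lemma}
\begin{proof}
Let $\ell_t>1/\Lambda$ be the value of $\log(Z(f')/Z_0)$ just before the $t$-th product of the call. Since $\cosh x\le e^{|x|}$, we have $\ell_1\le D$. The weights only decrease during the loop, so $Z(f-P_Lf)=\sum_i\pi_i\le Z_0$. By convexity of $\log Z$, and since $r\perp V$,
\[
\ell_t\le\ip{r}{f'-f+P_Lf}=\ip{r}{P_Lf}.
\]
In particular $r\ne0$, and $\ell_t\le\|r\|c_t$ with $c_t:=\ip{u}{P_Lf}>0$.

Put $x_i=\ip{a_i}{f'}$ and $v_i=\ip{a_i}{u}$. By Lemma~\ref{lem:facts}(a), applied to $\pm v_i$, the updated function $Z$ has value at $f'-u/2$ equal to
\[
\sum_i\pi_ie^{-v_i^2/4}\cosh\big(x_i-\tfrac{v_i}2\big)\le\sum_i\pi_i\big(\cosh x_i-\tfrac{v_i}2\sinh x_i\big)=Z(f')\big(1-\tfrac{\|r\|}2\big).
\]
Hence $\ell_{t+1}\le\ell_t-\|r\|/2\le\ell_te^{-1/(2c_t)}$. If there are $k+1$ products, then $\sum_{t\le k}1/c_t\le2\log(\Lambda D)$, and Lemma~\ref{lem:facts}(b) gives $k^{3/2}\le2D\log(\Lambda D)$.
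\end{proof}

The saving comes from the next lemma. A single output may have a component in $L$ of order $1/\rho_B$, but all outputs together obey essentially the same bound. Put $\lambda:=\log(20n)$ and $R:=\lambda/\rho_B$.

\begin{lemma}\label{lem:all}
The outputs $f_1,f_2,\dots$ of at most $\Lambda$ calls satisfy $\sum_l\|P_Lf_l\|^2\le R^2$.
\end{lemma}
\begin{proof}
Each call multiplies the total weight by at most $e^{1/\Lambda}$, so at the end $\sum_i\pi_i\le en$. Also $\pi_i=e^{-\|P_Va_i\|^2/4}\prod_l\cosh\ip{a_i}{f_l}$. Let $g:=\sum_l\pm f_l$, with independent uniform signs drawn after the last call. By (\ref{rhoB}),
\[
\tfrac12\,\E e^{\rho_B\|P_Lg\|}\le\sum_{i\in B}\E\cosh\ip{a_i}{g}=\sum_{i\in B}\prod_l\cosh\ip{a_i}{f_l}\le e^{5/4}n .
\]
So $\E e^{1+\rho_B\|P_Lg\|}\le20n$. The function $\log^2$ is increasing and concave on $[e,\infty)$, so Jensen's inequality gives $\rho_B^2\,\E\|P_Lg\|^2\le\lambda^2$. Finally, $\E\|P_Lg\|^2=\sum_l\|P_Lf_l\|^2$.
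\end{proof}

Given an accuracy $\eta\in(0,1)$ and a number $J$, put $b:=\lceil\log_2(R/\eta)\rceil$ and $\Lambda:=Jb$. Define Project$(f)$ by setting $g_0:=f$ and $g_l:=\mathrm{Flatten}(2g_{l-1})$ for $l=1,\dots,b$, and returning $2^{-b}g_b$.

\begin{lemma}\label{lem:project}
Suppose that Project is called on at most $J$ adaptively chosen known functions of norm at most one. For each input $f$, the output $s$ satisfies $s-f\in L$ and $\|P_Ls\|\le\eta$. The total number of products is
\[
O\Big(Jb+\big(Jb\log(RJb)\big)^{2/3}(J+R^2)^{1/3}\Big).
\]
\end{lemma}
\begin{proof}
We have $g_b\in2^bf+L$, and $\|P_Lg_b\|\le R$ by Lemma~\ref{lem:all}. Each input to Flatten is twice an input to Project or twice an earlier output. So the numbers $D$ in Lemma~\ref{lem:one} satisfy $D\le2R$ and $\sum D^2\le4(J+R^2)$. Sum the bounds of that lemma, using H\"older's inequality $\sum D^{2/3}\le\Lambda^{2/3}(\sum D^2)^{1/3}$.
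\end{proof}

\subsection{The Outer Loop}

We now run a totally corrective smoothed Perceptron on $N$, projecting each new direction. For a subspace $U$, define the convex function
\[
\Phi_U(f):=\log\sum_{i\in N}\exp\big(-\ip{a_i}{f}-\tfrac14\|P_Ua_i\|^2\big).
\]
The parameters are
\[
R_0:=\frac{4\lambda}{\rho_N},\qquad J:=\Big\lceil\Big(\frac{60\lambda}{\rho_N}\Big)^{2/3}\Big\rceil,\qquad\delta:=\frac{\epsilon\rho_N}{40J},\qquad\eta:=\frac{\delta\rho_N}{10}.
\]

\begin{algorithm}[ht]
\caption{Projected Kernel Perceptron (PKP)}
\begin{algorithmic}
\STATE $U:=\{0\}$
\FOR{$k=0,1,\dots,J$}
\STATE Let $f_k$ minimize $\Phi_U$ over $\{f\in U:\|f\|^2\le R_0^2+k/4\}$
\IF{$\Phi_U(f_k)\le-2\lambda$}
\STATE Return $f_k/\lambda$
\ELSE
\STATE $r:=-\nabla\Phi_U(f_k)$ \quad(one Gram product)
\STATE $r':=r-P_Ur$, \ $s:=\mathrm{Project}(r')$, \ $s':=s-P_Us$
\STATE $u_k:=s'/\|s'\|$, \ $U:=U+\R u_k$
\ENDIF
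\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $r$ is a convex combination of the $a_i$, so $\|r'\|\le1$. The last lemma shows that every round makes progress and that the projection errors do not grow.

\begin{lemma}\label{lem:round}
In every round $k<J$ that does not return, $s'\ne0$, $c_k:=\ip{u_k}{f^*}>0$, and
\[
\|P_Lu_k\|\le\delta,\qquad\ip{r}{u_k}\ge\frac{\rho_N}{10c_k}.
\]
\end{lemma}
\begin{proof}
By (\ref{rhoN}), $\Phi_U(R_0f^*)\le-3\lambda$, so convexity gives $\ip{r}{R_0f^*-f_k}\ge\lambda$. The point $R_0P_Uf^*$ is feasible in the problem defining $f_k$, so $\ip{r}{R_0P_Uf^*-f_k}\le0$. Subtracting, $\ip{r'}{f^*}\ge\lambda/R_0=\rho_N/4$.

By induction on $k$, the operator norm $\beta:=\|P_LP_U\|$ is at most $\sqrt J\delta\le\rho_N/40$. By Lemma~\ref{lem:project}, $v:=r'-s$ lies in $L$ and $\|v\|\le1+\eta\le2$. Thus $P_Us=-P_Uv$ has norm at most $2\beta$. Since $f^*\perp L$,
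\[
\ip{s'}{f^*}\ge\rho_N/4-2\beta\ge\rho_N/5 .
\]
So $s'\ne0$, $c_k>0$, and $\|s'\|\ge\rho_N/(5c_k)\ge\rho_N/5$. Next,
\[
\|P_Ls'\|\le\eta+2\beta^2\le\frac{\delta\rho_N}{10}+\frac{\delta\rho_N}{20}\le\delta\|s'\| ,
\]
which is the first inequality. For the second, $\ip{r}{u_k}=\ip{s+v}{u_k}\ge\|s'\|-2\delta\ge\|s'\|/2$.
\end{proof}

Combining the lemmas of this section gives the upper bound.

\begin{theorem}\label{thm:upper}
Given the partition of a data set with margins $(\rho_B,\rho_N)$, PKP returns an $\epsilon$-separator of norm at most $8/\rho_N$ using
\[
\tilde O\big(\rho_N^{-2/3}+\rho_B^{-2/3}\rho_N^{-4/9}\big)
\]
Gram products.
\end{theorem}
\begin{proof}
The point $f_k+u_k/2$ is feasible in round $k+1$. By Lemma~\ref{lem:facts}(a), the minimum value therefore drops by at least $\ip{r}{u_k}/2$ from round $k$ to round $k+1$. If rounds $0,\dots,J-1$ do not return, Lemmas~\ref{lem:round} and~\ref{lem:facts}(b) show that the total drop is at least $\rho_NJ^{3/2}/20\ge3\lambda$. The initial value is at most $\lambda$, so round $J$ returns.

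Let $f=f_k/\lambda$ be the output. Since $J/4\le3R_0^2$, we have $\|f\|\le2R_0/\lambda=8/\rho_N$. For $i\in N$, the stopping rule gives $\ip{a_i}{f_k}\ge2\lambda-1/4\ge\lambda$. For $i\in B$,
\[
|\ip{a_i}{f}|\le\|P_Lf\|\le\sqrt J\,\delta\,\|f\|\le\epsilon .
\]
The outer loop makes at most $J$ products and $J$ calls to Project. By Lemma~\ref{lem:project}, the total is $\tilde O(J+(J/\rho_B)^{2/3})$, and $J=\tilde O(\rho_N^{-2/3})$.
\end{proof}

\section{Discussion}

The second term in Theorem~\ref{thm:upper} dominates exactly when $\rho_B^3\le\rho_N$, and for small $\rho_N$ it is then necessary by Theorem~\ref{thm:primal}. In the other range the first term dominates, and the lower bound of \citet{KS24}, with $B$ empty, shows that deterministic algorithms need it up to logarithms on data in the unit ball. In particular, for strictly positive definite kernels, $\rho_B=\rho_N=\rho$ and $\epsilon\le\rho/8$, finding an $\epsilon$-separator of norm at most $1/\epsilon$ takes $\tilde\Theta(\rho^{-10/9})$ Gram products in the worst case, with or without randomization.

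These results do not contradict the $\sqrt{\log n}$ conjecture of \citet{RP14} for problems whose margin is nonzero. They show that the conjectured rate cannot be carried over to the remaining problems with $\min\{\rho_B,\rho_N\}$ as the margin, whatever smoothing function or restart rule is used.

Three questions remain. First, we have not proved a matching upper bound when the partition is unknown, as it may be for a kernel of finite rank. Second, Theorem~\ref{thm:dual} is weaker than Theorem~\ref{thm:primal} in two ways: it covers only deterministic algorithms, and its Gram matrix has diagonal at most one instead of exactly one. We do not know whether randomization makes certificates cheaper. Third, PKP saves products by storing all past directions and solving a convex problem over their span at every step. It would be interesting to reach the exponent $10/9$ with updates as cheap as those of the smoothed Perceptron.

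\appendix

\section{Proof of Lemma \ref{lem:geometry}}

Let $I:=\{0,\dots,j\}$ and $Z:=\{j+1,\dots,m-1\}$. A subscript $I$ or $Z$ selects those coordinates or rows. Up to normalizing factors in $[1/\sqrt2,1]$, the points of $B$ are plus and minus the $2m$ rows of the map
\[
\Psi(w,w'):=\big(Q^\top w,\ w_Z,\ w_I-w'/\sqrt\kappa\big).
\]
Hence $L^\perp=\ker\Psi=\{(w,\sqrt\kappa\,w_I):w\in Y\}$, where $Y:=\{w\in H:w_Z=0\}$. Almost surely the map $w\mapsto w_I$ is a bijection from $Y$ to $\R^{j+1}$. Let $\Gamma$ be its inverse. The vector $v:=\Gamma e_0$ spans $H\cap F$ and has $v_0=1$.

\paragraph{Probabilistic estimates.} We claim that for a large absolute constant $C$, each of the following five inequalities holds with probability at least $0.98$:
\begin{gather}
\sqrt m/C\le\|v\|\le C\sqrt m,\qquad\|\Gamma\|\le C\sqrt j\,\|v\|,\label{ev1}\\
\|\Xi_I\Xi_Z^+\|\le C\sqrt\kappa,\qquad\|\Xi\,\Xi_Z^+\|\le C\kappa .\label{ev2}
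\end{gather}
Here $H$ is realized as the range of a $2m\times m$ standard Gaussian matrix $\Xi$, and $\Xi_Z^+$ is the pseudoinverse of $\Xi_Z$.

A coordinate of a uniform unit vector in $\R^k$ has absolute value between $1/(C\sqrt k)$ and $C/\sqrt k$, except with probability $O(1/C)$. The line $H\cap F$ is uniform in $F$, and $\|v\|=1/|\bar v_0|$, which gives the first two inequalities. The law of $H$ is invariant under rotations of the coordinates in $I$. So $\|\Gamma e_0\|/\|\Gamma\|$ has the same law as $\|\Gamma\theta\|/\|\Gamma\|$ for an independent uniform unit vector $\theta\in\R^{j+1}$. This ratio is at least the absolute inner product of $\theta$ with a top right singular vector of $\Gamma$, which gives the third inequality.

For (\ref{ev2}) we use Propositions 10.1 and 10.2 of \citet{HMT11}. For fixed matrices $S,T$ and a standard Gaussian matrix $X$, the first states that $\E\|SXT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$. If $X$ has size $k\times(k+p)$ with $k,p\ge2$, the second states that $\E\|X^+\|_F^2=k/(p-1)$ and $\E\|X^+\|\le e\sqrt{k+p}/p$. The matrix $\Xi_Z$ has $k=m-j-1$ and $p=j+1$. Thus for any set $M$ of rows outside $Z$,
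\[
\E\|\Xi_M\Xi_Z^+\|\le\sqrt{m/j}+e\sqrt{|M|m}/(j+1).
\]
This is at most $4\sqrt\kappa$ for $M=I$, and at most $5\kappa$ when $M$ is the complement of $Z$. As $\Xi_Z\Xi_Z^+$ is the identity, Markov's inequality gives (\ref{ev2}). We now assume (\ref{ev1}) and (\ref{ev2}).

\paragraph{The margin of $B$.} Given $b=(b_1,b_2,b_3)$ of norm at most one, put
\[
w:=Qb_1+\Xi\,\Xi_Z^+\big(b_2-(Qb_1)_Z\big),\qquad w':=\sqrt\kappa\,(w_I-b_3).
\]
Then $\Psi(w,w')=b$. By (\ref{ev2}), $\|w\|\le1+2C\kappa$ and $\|w_I\|\le1+2C\sqrt\kappa$, so $\|(w,w')\|=O(\kappa)$. A vector $f\in L$ is the shortest preimage of $\Psi f$. Therefore
\[
\|f\|\le O(\kappa)\,\|\Psi f\|\le O(\kappa\sqrt m)\max_{i\in B}\ip{a_i}{f},
\]
which is (\ref{rhoB}) with a constant of order $jm^{-3/2}$.

\paragraph{The margin of $N$.} The vector $(v,\sqrt\kappa\,e'_0)$ lies in $L^\perp$ and has norm at most $(C+1)\sqrt m$. Its inner product with every point of $N$ is at least $s\sqrt{\kappa/2}$. This is (\ref{rhoN}) with a constant of order $s/\sqrt j$, that is, of order $j^{-3/2}$. Part 1 follows.

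\paragraph{All separators point the same way.} Let $f$ be as in part 2, and write $f-P_Lf=(w,\sqrt\kappa\,w_I)$ with $w\in Y$. This vector has inner product at least $1/2$ with every point of $N$, so
\[
|w_k|\le sw_0\quad(1\le k\le j),\qquad w_0\ge\frac1{2s\sqrt\kappa}.
\]
By (\ref{ev1}) and $s=1/(8Cj)$,
\[
\|w-w_0v\|=\|\Gamma(w_I-w_0e_0)\|\le C\sqrt j\,\|v\|\cdot s\sqrt j\,w_0=\frac{w_0\|v\|}8,
\qquad
w_0\|v\|\ge\frac{\sqrt m}{2Cs\sqrt\kappa}=4j^{3/2}.
\]
The second bound gives $\|P_Lf\|\le1/2\le w_0\|v\|/8$. So the first block of $f$ is within distance $w_0\|v\|/4$ of $w_0v$. It is therefore nonzero, and the sine of its angle with $v$ is at most $1/4$. This proves part 2. \qed

\end{document}
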